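# Selection frequencies and Lagrange multipliers in an inertial algorithm for generalized split common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anchored algorithm of Gebrie and Bedane selects, at each iteration, the most violated constraint in each of two families. We ask how often each constraint is selected, for an infeasible anchor and regularly decreasing anchoring weights such as $1/(n+1)$. For linear inequalities and a nonincreasing norm-free step size with relaxation $\rho\in(0,2)$, every cluster point of the selection frequencies is within $\chi^2$-discrepancy $\rho/(2-\rho)$ of a normalized Lagrange multiplier. This bound is independent of the dimension, the constraints and the linear operators, and it is optimal up to a factor 2. A version holds for demimetric mappings if a multiplier exists, a local error bound holds and the inertial parameters tend to zero. For projections onto polyhedra, we also prove that the error is of the order of the anchoring weight, where the known estimate gives its square root.

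## 1. Introduction

The split common fixed point problem of Censor and Segal [1] asks for a fixed point of one mapping whose image under a linear operator is fixed by another. Its generalized form (GSCFP) is to find

$$x\in\bigcap_{i=1}^N F(U_i)\quad\text{with}\quad A_kx\in\bigcap_{j=1}^M F(T_j),\qquad k=1,\dots,R. \tag{1}$$

Here $U_i$ and $T_j$ are self-mappings of real Hilbert spaces $H_1$ and $H_2$, $A_k:H_1\to H_2$ is bounded and linear, and $F$ denotes the fixed point set.

Gebrie and Bedane [2] solve (1) for demimetric mappings [3]. Their method selects the index $i$ and the pair $(j,k)$ with the largest residuals. It then combines a norm-free step size in the manner of López et al. [4], an inertial term, and an anchor $u$ with weights $\alpha_n$. The iterates converge strongly to the solution $p$ nearest to $u$.

The method also produces a list of selected indices, which is discarded. *How often does each constraint appear in this list, and what do these counts say about the problem?* We have not found this question in the literature.

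This paper has two aims. The first is to show that the counts measure the Lagrange multipliers of $p$. In the simplest case, the $U_i$ are projections onto half-spaces with linearly independent normals, $T_j=I$, $u$ is infeasible, $\alpha_n=1/(n+1)$, and the relaxation is a constant $\rho\in(0,2)$. Let $\pi$ be the vector of multipliers, normalized to sum to one. Then every cluster point $f$ of the selection frequencies satisfies

$$\sum_i\frac{(f_i-\pi_i)^2}{f_i}\le\frac{\rho}{2-\rho}. \tag{2}$$

No bound smaller than half of this is valid. Theorem 2 is the general statement for both families and for demimetric mappings with a multiplier and a local error bound.

Recovering multipliers from weighted averages is classical for subgradient methods [5], and Nesterov [6] obtains them as frequencies in minimax problems. Herding [7] also matches frequencies to prescribed averages. In those methods the weight of a selection is fixed in advance. Here it is proportional to the current residual, and the issue is how much is lost by forgetting it. Our basic inequality resembles the one used for the relaxed greedy algorithm [8]. Our bound on the size of the multiplier is an analogue of the margin bounds for boosting with shrinkage [9].

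The second aim is the rate of convergence. The best estimate we know that applies to such a discontinuous selection rule is due to Barros, Guigues, Behling and Santos [10]. In finite dimensions and without inertia, it gives $\|x_n-p\|=O(\sqrt{\alpha_n})$ under a linear error bound. For projections onto polyhedra, Theorem 1 gives the optimal order $O(\alpha_n)$. It allows inertia and needs no nondegeneracy assumption.

Section 2 collects the tools, and Section 3 describes the method and rescales it. Section 4 contains the main theorems and Section 5 their applications. Section 6 tests the bounds on examples.

## 2. Preliminary

For a nonempty closed convex set $K$ in a real Hilbert space $H$, $P_K$ is the metric projection. The normal cone at $y\in K$ is $N_K(y)=\{\xi:\langle\xi,q-y\rangle\le0\ \ \forall q\in K\}$. A *polyhedron* is an intersection of finitely many closed half-spaces, possibly none.

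**Definition 1.** A mapping $S:H\to H$ with $F(S)\ne\emptyset$ is *$\eta$-demimetric*, $\eta<1$, if

$$\langle y-q,\,y-Sy\rangle\ge\tfrac{1-\eta}{2}\|y-Sy\|^2\qquad\forall y\in H,\ q\in F(S). \tag{3}$$

The mapping $I-S$ is *demiclosed at 0* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $y\in F(S)$.

The fixed point set of a demimetric mapping is closed and convex [3]. For metric projections we take $\eta=-1$.

**Lemma 1.** [11] Let $c_n\ge0$ and $c_{n+1}\le(1-\alpha_n)c_n+\alpha_n\beta_n$, where $0<\alpha_n<1$, $\sum\alpha_n=\infty$ and $\limsup\beta_n\le0$. Then $c_n\to0$.

The next lemma is a variant of the perceptron boundedness theorem [12, 13]. We need to allow unbounded coefficients, so we give a proof.

**Lemma 2.** Let $E\subset H$ be finite and $C\ge1$. Suppose $w_n,\bar w_n\in H$ and $\vartheta_n\ge0$ satisfy, for all large $n$:

(i) $\bar w_n$ lies in the convex hull of $w_n$ and the closed unit ball;

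(ii) $\|w_{n+1}\|^2\le\|\bar w_n\|^2+C-\vartheta_n^2/C$;

(iii) $w_{n+1}-\bar w_n$ is a nonnegative combination of vectors $e\in E$ with $\langle w_{n+1},e\rangle\le C(1+\vartheta_n)$.

Then $\{w_n\}$ is bounded.

**Proof.** Enlarge $C$ so that $\|e\|\le C$ on $E$. Let $X$ range over the finitely many subspaces spanned by subsets of $E$, including $\{0\}$. Choose $\varepsilon>0$ with $\operatorname{dist}(e,X)\ge\varepsilon$ whenever $e\in E\setminus X$. Define

$$K_0=0,\quad K_{k+1}^2=K_k^2+\Big(\frac{3C^2(1+K_k)}{\varepsilon}\Big)^2,\quad V(w)=\max_X\big\{\operatorname{dist}(w,X)^2+K_{\dim X}^2\big\}.$$

We claim that $V(w_{n+1})\le V(\bar w_n)$. Write $w=w_{n+1}$, let $X$ attain the maximum at $w$, and put $K=K_{\dim X}$. If $\vartheta_n^2/C-C\ge K^2$, then (ii) gives

$$V(w)\le\|w\|^2+K^2\le\|\bar w_n\|^2\le V(\bar w_n).$$

Otherwise $\vartheta_n\le C(1+K)$. Comparing $X$ with $\{0\}$ gives $\|P_Xw\|\le K$. Put $w^\perp=w-P_Xw$. Each $e$ occurring in (iii) satisfies

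$$\langle w^\perp,e\rangle\le C(1+\vartheta_n)+CK\le2C^2(1+K).$$

If $e\in X$, this inner product is zero. If $e\notin X$, comparing $X$ with $X+\mathbb Re$ gives

$$\frac{\langle w^\perp,e\rangle^2}{\operatorname{dist}(e,X)^2}\ge K_{\dim X+1}^2-K^2.$$

Thus $|\langle w^\perp,e\rangle|\ge3C^2(1+K)$, and the inner product is negative. Hence $\langle w^\perp,w-\bar w_n\rangle\le0$, so $\operatorname{dist}(\bar w_n,X)\ge\operatorname{dist}(w,X)$. This proves the claim.

Since $V$ is convex, (i) now gives $V(w_{n+1})\le\max\{V(w_n),\sup_{\|x\|\le1}V(x)\}$. As $V(x)\ge\|x\|^2$, the sequence is bounded. □

## 3. Proposed method

Let $\mathcal I=\{1,\dots,N\}$ and let $\mathcal J$ be the set of pairs $(j,k)$. Put $(S_l,B_l)=(U_i,I)$ for $l=i\in\mathcal I$, and $(S_l,B_l)=(T_j,A_k)$ for $l=(j,k)\in\mathcal J$. The residual of constraint $l$ is $\varphi_l(x)=(I-S_l)B_lx$. We assume throughout:

(A1) Each $S_l$ is $\eta_l$-demimetric and $I-S_l$ is demiclosed at 0. We put $\delta=\min_l(1-\eta_l)$.

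(A2) The solution set $\Gamma$ of (1) is nonempty and $u\notin\Gamma$. We put $p=P_\Gamma u$ and $v=u-p$.

The following is the method of [2], run without its stopping test.

**Algorithm 1.** Choose $x_0,x_1\in H_1$ and $\gamma_0>0$. For $n\ge1$:

**STEP 1.** Put $z_n=x_n+\theta_n(x_n-x_{n-1})$.

**STEP 2.** Select $i_n\in\mathcal I$ and $(j_n,k_n)\in\mathcal J$ maximizing $\|\varphi_l(z_n)\|$ in their families. Call their residuals $t_n$ and $y_n$. Put $G_n=t_n+A_{k_n}^*y_n$ and $\mu_n^2=\|t_n\|^2+\|y_n\|^2$.

**STEP 3.** Put $\gamma_n=\rho_n\mu_n^2/\|G_n\|^2$ if $G_n\ne0$, and $\gamma_n=\gamma_{n-1}$ otherwise. Set

$$x_{n+1}=\alpha_nu+(1-\alpha_n)(z_n-\gamma_nG_n).$$

The parameters always satisfy:

(C1) $0<\alpha_n<1$, $\alpha_n\to0$ and $0\le1/\alpha_{n+1}-1/\alpha_n\le1$;

(C2) $0\le\theta_n\le\theta<1$ and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$;

(C3) $0<\rho_n\le\rho<\delta$ and $\inf_n\gamma_n>0$.

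Condition (C1) is stronger than its counterpart in [2]. It covers $\alpha_n=(n+1)^{-s}$ for $0<s\le1$. Condition (C3) is weaker than its counterpart, because $\|G_n\|^2\le L\mu_n^2$ with $L=1+\max_k\|A_k\|^2$.

Fluctuations of $\gamma_n$ distort the counts, as Problem 3 will show. They can be removed by taking a running minimum, a familiar device for variational inequalities [14].

**Algorithm 2.** Fix $\rho\in(0,\delta)$. Run Algorithm 1 with $\gamma_0=\rho$ and, whenever $G_n\ne0$, with

$$\rho_n=\min\{\rho,\ \gamma_{n-1}\|G_n\|^2/\mu_n^2\}.$$

Then $\gamma_n$ decreases to a limit in $[\rho/L,\rho]$. Thus (C3) holds, and no operator norm is needed.

**Definition 2.** Write $[X]_n=\frac1n\sum_{m=1}^nX_m$. Let $\mathbf 1_l$ be the sequence equal to 1 when $l$ is selected and to 0 otherwise. A *limit frequency* is a cluster point $f=(f_l)$ of the vectors $([\mathbf 1_l]_n)_l$. It sums to one on each family.

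**Definition 3.** A *multiplier* is a family $\xi=(\xi_l)$ with

$$\xi_l\in N_{F(S_l)}(B_lp),\qquad\sum_lB_l^*\xi_l=v.$$

Put $|\xi|_{\mathcal I}=\sum_{l\in\mathcal I}\|\xi_l\|$, define $|\xi|_{\mathcal J}$ likewise, and let $|\xi|^2=|\xi|_{\mathcal I}^2+|\xi|_{\mathcal J}^2$. Let $\Lambda>0$ be the infimum of $|\xi|$ over all multipliers. The *discrepancy* is

$$D(\xi,f)=\frac1{|\xi|^2}\sum_l\frac{\|\xi_l\|^2}{f_l}-1,\qquad\text{with }0/0=0.$$

To interpret $D$, normalize the numbers $\|\xi_l\|$ within each family to get probabilities $\pi_l$. Then $D$ is the average of $\sum_l(f_l-\pi_l)^2/f_l$ over the two families, with weights proportional to $|\xi|_{\mathcal I}^2$ and $|\xi|_{\mathcal J}^2$.

Two further assumptions are used only where stated. Both concern every $l$, as $x\to p$.

(A3) $\operatorname{dist}(B_lx,F(S_l))\le(\tau+o(1))\|\varphi_l(x)\|$ for a constant $\tau$.

(A4) $\varphi_l(x)=\|\varphi_l(x)\|(h_l+o(1))$ for some unit vector $h_l$.

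Projections satisfy (A3) with $\tau=1$, and projections onto half-spaces satisfy (A4). We call the problem *polyhedral* if every $S_l$ is the projection onto a polyhedron. Then $\delta=2$, and a multiplier exists by Farkas' lemma.

The next lemma is the convergence theorem of [2], adapted to our weaker (C3).

**Lemma 3.** The sequences $\{x_n\}$ and $\{z_n\}$ converge strongly to $p$.

**Proof.** By (3) and STEP 3,

$$\langle G_n,z_n-p\rangle\ge\tfrac\delta2\mu_n^2,\qquad\|\gamma_nG_n\|^2\le\rho\gamma_n\mu_n^2. \tag{4}$$

Hence $\|z_n-\gamma_nG_n-p\|^2\le\|z_n-p\|^2-(\delta-\rho)\gamma_n\mu_n^2$. It follows that

$$\|x_{n+1}-p\|\le(1-\alpha_n)\|x_n-p\|+\alpha_n(\|v\|+o(1)),$$

so $\{x_n\}$ is bounded. Expand $\|x_{n+1}-p\|^2$ and use $2\alpha_n\|v\|\|\gamma_nG_n\|\le\frac{\delta-\rho}{4}\gamma_n\mu_n^2+O(\alpha_n^2)$. For large $n$, this gives the recursion of Lemma 1 with $c_n=\|x_n-p\|^2$ and

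$$\beta_n=2\langle v,z_n-p\rangle-\frac{\delta-\rho}{2\alpha_n}\gamma_n\mu_n^2+o(1).$$

Suppose $\beta_n\ge\varepsilon>0$ along a subsequence. Then $\mu_n\to0$ along it, so its weak cluster points lie in $\Gamma$ by STEP 2 and demiclosedness. Thus $\limsup\langle v,z_n-p\rangle\le0$ along it, a contradiction. Lemma 1 and (C2) finish the proof. □

We now magnify the iteration near $p$. Put $\sigma_n=(1-\alpha_n)/\alpha_n$ and

$$\zeta_n=\sigma_n(z_n-p),\qquad a_n=\sigma_n\|t_n\|,\qquad b_n=\sigma_n\|y_n\|,\qquad r_n^2=a_n^2+b_n^2,$$

$$s_n=\sigma_n\gamma_nG_n,\qquad d_n=v-s_n,\qquad E_n=2\langle\zeta_n,d_n\rangle+\|d_n\|^2.$$

STEP 3 becomes

$$x_{n+1}-p=\alpha_n(\zeta_n+d_n),\qquad x_{n+1}-z_n=\alpha_n\big(d_n-(z_n-p)\big). \tag{5}$$

From (4) we obtain

$$\|s_n\|^2\le\rho\gamma_nr_n^2\le\tfrac{2\rho}{\delta}\langle s_n,\zeta_n\rangle, \tag{6}$$

$$E_n\le2\langle v,\zeta_n\rangle-(\delta-\rho)\gamma_nr_n^2+\|v\|^2-2\langle v,s_n\rangle. \tag{7}$$

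Part (iii) below removes the inertia by a substitution known from the heavy-ball method [15].

**Lemma 4.** (i) $[s]_n\to v$.

(ii) Under (A3), every multiplier $\xi$ satisfies

$$\langle v,\zeta_n\rangle\le(\tau+o(1))\big(|\xi|_{\mathcal I}\,a_n+|\xi|_{\mathcal J}\,b_n\big).$$

(iii) Let $\omega_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots\in[1,1/(1-\theta)]$. There are vectors $w_n,\bar w_n$ with $w_{n+1}=\bar w_n+\omega_nd_n$, $\ \bar w_n-\zeta_n\to0$, and

$$\|w_{n+1}\|^2=\|\bar w_n\|^2+\omega_nE_n+o(\|d_n\|). \tag{8}$$

For large $n$, $\bar w_n$ is a convex combination of $0$, $w_n$ and a vector that tends to zero.

**Proof.** Put $e_n=z_n-x_n=o(\alpha_n)$.

(i) By (5), $d_n=(x_{n+1}-x_n)/\alpha_n+o(1)$. Summation by parts, (C1) and $x_n\to p$ give $\sum_{m\le n}d_m=o(n)$.

(ii) Since $\xi_l$ is a normal vector,

$$\langle\xi_l,B_l(z_n-p)\rangle\le\|\xi_l\|\operatorname{dist}(B_lz_n,F(S_l)).$$

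Apply (A3), bound each residual by the largest one in its family, and sum over $l$.

(iii) Define

$$w_n=\frac{x_n-p+\omega_ne_n}{\alpha_{n-1}},\qquad\bar w_n=\frac{\alpha_{n-1}}{\alpha_n}w_n-\omega_n(z_n-p).$$

We have $\omega_{n+1}e_{n+1}=(\omega_n-1)(x_{n+1}-x_n)$. With (5), this gives both $w_{n+1}=\bar w_n+\omega_nd_n$ and $(\omega_n-1)d_n\to0$. Since $\alpha_{n-1}w_n=z_n-p+(\omega_n-1)e_n$,

$$\bar w_n=\zeta_n+(\omega_n-1)\Big(\frac{e_n}{\alpha_n}-(z_n-p)\Big)=\alpha_{n-1}\Big(\frac1{\alpha_n}-\omega_n\Big)w_n+\alpha_{n-1}(\omega_n-1)\frac{\omega_ne_n}{\alpha_{n-1}}.$$

The first expression gives $\bar w_n-\zeta_n\to0$, and expanding $\|\bar w_n+\omega_nd_n\|^2$ then gives (8). In the second expression, $\omega_ne_n/\alpha_{n-1}\to0$. The two coefficients are eventually nonnegative, and their sum is $\alpha_{n-1}(1/\alpha_n-1)\le1$. □

## 4. Convergence analysis

We begin with the rate, which will also let us treat polyhedral problems without further conditions on $\theta_n$.

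**Theorem 1.** If the problem is polyhedral and (A2), (C1)–(C3) hold, then Algorithm 1 satisfies

$$\frac{\|u-p\|}{\rho}\le\limsup_{n\to\infty}\frac{\|x_n-p\|}{\alpha_n}<\infty.$$

**Proof.** We apply Lemma 2 to the vectors of Lemma 4(iii), with $\vartheta_n=\sqrt{\gamma_n}\,r_n$. Let $E$ consist of $v$ and the vectors $-B_l^*h$, where $h$ runs over the outer unit normals of the half-spaces defining $F(S_l)$.

Hypothesis (i) follows from Lemma 4(iii). By (C3), (6) and Lemma 4(ii), the numbers $r_n$, $\|s_n\|$ and $\langle v,\zeta_n\rangle$ are at most a constant times $\vartheta_n$ for large $n$. Thus (7) and (8) give hypothesis (ii).

The residual $\varphi_l(z_n)$ is a nonnegative combination of the normals $h$ active at $S_lB_lz_n$. For large $n$ these are also active at $B_lp$, so

$$\langle\zeta_n,-B_l^*h\rangle=-\sigma_n\langle h,\varphi_l(z_n)\rangle\le r_n.$$

Hence $\omega_nd_n$ is a nonnegative combination of vectors $e\in E$ with $\langle\zeta_n,e\rangle\le O(\vartheta_n)$. Since $\|w_{n+1}-\zeta_n\|=O(1+\vartheta_n)$, hypothesis (iii) holds.

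Therefore $w_n$, $\bar w_n$ and $\zeta_n$ are bounded, and $\|x_n-p\|/\alpha_n=\|\zeta_n\|+o(1)$. Finally, (6) gives $\|s_n\|\le\rho\|\zeta_n\|$, so the lower bound follows from Lemma 4(i). □

**Remark 1.** In the polyhedral case $\zeta_n$ and $d_n$ are bounded, and $\sigma_{n+1}\alpha_n\to1$. Hence (5) yields

$$\zeta_{n+1}=\zeta_n+d_n+o(1),\qquad[E]_n\to0. \tag{9}$$

**Theorem 2.** Assume (A1)–(A3) and (C1)–(C3). Suppose that a multiplier exists and that $\kappa=\limsup\gamma_n/\liminf\gamma_n$ is finite. Suppose also that $\theta_n\to0$ or that the problem is polyhedral. Put

$$c=\frac{2\tau\kappa}{\delta-\rho}.$$

Then for every limit frequency $f$ of Algorithm 1 there is a multiplier $\xi$ with

$$\big(1+D(\xi,f)\big)\,|\xi|^2\le c^2\Lambda^2. \tag{10}$$

If (A4) also holds, then

$$\big(1+D(\xi,f)\big)\,|\xi|\le c\,\Lambda. \tag{11}$$

For Algorithm 2 one always has $\kappa=1$.

**Proof.** Fix any multiplier $\xi^*$ and put

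$$Q_n=2\tau\big(|\xi^*|_{\mathcal I}\,a_n+|\xi^*|_{\mathcal J}\,b_n\big)-(\delta-\rho)\gamma_nr_n^2+\|v\|^2-2\langle v,s_n\rangle.$$

By (7) and Lemma 4(ii), $E_n\le Q_n+o(r_n)$. As $\gamma_n$ is bounded, $\|d_n\|=O(1+r_n)$ and $|Q_n|=O(1+r_n^2)$.

If $\theta_n\to0$, then $\omega_n\to1$. Lemma 4(iii) gives $\|\bar w_n\|^2\le\|w_n\|^2+o(1)$, and so

$$\|w_{n+1}\|^2-\|w_n\|^2\le Q_n+o(1+r_n^2).$$

Summing, we get $[Q]_n\ge-o(1+[r^2]_n)$. In the polyhedral case the same estimate follows from (9).

The average of $\|v\|^2-2\langle v,s_n\rangle$ tends to $-\|v\|^2$ by Lemma 4(i). Consequently,

$$(\delta-\rho)[\gamma r^2]_n\le2\tau\big(|\xi^*|_{\mathcal I}[a]_n+|\xi^*|_{\mathcal J}[b]_n\big)+o(1+[r^2]_n).$$

Since $[a]_n,[b]_n\le[r^2]_n^{1/2}$, the sequence $[r^2]_n$ is bounded. By the definition of $\kappa$ and the Cauchy–Schwarz inequality,

$$[\gamma^2r^2]_n\le c\,|\xi^*|\,m_n+o(1),\qquad m_n=\big([\gamma a]_n^2+[\gamma b]_n^2\big)^{1/2}. \tag{12}$$

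Define the bounded sequences

$$\xi_l^n=[\gamma\sigma\varphi_l(z)\mathbf 1_l]_n,\qquad Y_l^n=[\gamma^2\sigma^2\|\varphi_l(z)\|^2\mathbf 1_l]_n.$$

Pass to a subsequence along which the frequencies tend to $f$, $\xi_l^n\rightharpoonup\xi_l$, $Y_l^n\to Y_l$ and $m_n\to m$.

We check that $\xi$ is a multiplier. First, $\sum_lB_l^*\xi_l^n=[s]_n\to v$. Second, for $q\in F(S_l)$, inequality (3) gives

$$\langle\varphi_l(z_n),q-B_lp\rangle\le\|\varphi_l(z_n)\|\,\|B_l(z_n-p)\|.$$

Multiply by $\gamma_n\sigma_n\mathbf 1_l$ and average. Since $z_n\to p$, we get $\langle\xi_l,q-B_lp\rangle\le0$.

Put $Y=\sum_lY_l=\lim[\gamma^2r^2]_n$. The Cauchy–Schwarz inequality gives $\|\xi_l\|^2\le f_lY_l$ and $m^2\le Y$. Taking the infimum over $\xi^*$ in the limit of (12), we obtain

$$\big(1+D(\xi,f)\big)|\xi|^2\le Y\le c\Lambda m.$$

Since $m\le\sqrt Y$, we have $Y\le c^2\Lambda^2$, which proves (10).

Under (A4), $\xi_l^n=[\gamma\sigma\|\varphi_l(z)\|\mathbf 1_l]_n\,h_l+o(1)$. Hence $m=|\xi|$, which proves (11). □

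Inequality (2) gives an $\ell_1$ error of order $\sqrt\rho$, uniformly in the problem. For a fixed nondegenerate linear problem the error is smaller.

**Theorem 3.** Assume (A2), and let every $S_l$ be the identity or the projection onto a half-space with outer unit normal $h_l$. Suppose that the vectors $g_l=B_l^*h_l$ of the constraints active at $p$ are linearly independent. Suppose also that $v=\sum\lambda_lg_l$ over these constraints, with all $\lambda_l>0$.

Then there are $C,\rho_0>0$, depending only on the problem and $u$, with the following property. For $\rho\le\rho_0$ and under (C1)–(C2), every limit frequency of Algorithm 2 satisfies

$$|f_l-\pi_l|\le C\rho$$

for all $l$ in each family that contains an active constraint.

**Proof.** We treat the case in which both families contain active constraints. Otherwise one residual is eventually zero, and its coordinate is deleted below.

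Let $\gamma=\lim\gamma_n\in[\rho/L,\rho]$. Put $\mathbf r_n=(a_n,b_n)$ and $\boldsymbol\lambda=(\sum_{\mathcal I}\lambda_l,\sum_{\mathcal J}\lambda_l)$, where $\lambda_l=0$ for inactive $l$. Then $\|\boldsymbol\lambda\|=\Lambda$. Lemma 4(i) and linear independence give

$$\gamma[a\mathbf 1_l]_n\to\lambda_l\quad(l\in\mathcal I),\qquad\gamma[b\mathbf 1_l]_n\to\lambda_l\quad(l\in\mathcal J). \tag{13}$$

Consider

$$\Delta_n=\langle\boldsymbol\lambda,\mathbf r_n\rangle-\langle v,\zeta_n\rangle=\sum_{\mathcal I}\lambda_l\big(a_n-\langle g_l,\zeta_n\rangle\big)+\sum_{\mathcal J}\lambda_l\big(b_n-\langle g_l,\zeta_n\rangle\big).$$

The sums run over active constraints, and all their terms are nonnegative. By (7), (9) and (13),

$$2[\langle v,\zeta\rangle]_n\ge(2-\rho)\gamma[r^2]_n+o(1)\ge(2-\rho)\Lambda^2/\gamma+o(1).$$

Hence $\limsup[\Delta]_n\le\rho\Lambda^2/(2\gamma)\le L\Lambda^2/2$.

In the span of the active $g_l$, choose $\nu_1$ whose inner product with $g_l$ is 1 for $l\in\mathcal I$ and 0 for $l\in\mathcal J$. Choose $\nu_2$ with the families exchanged. Let $W$ be their positive definite Gram matrix, and put $\mathbf m_n=(\langle\nu_1,\zeta_n\rangle,\langle\nu_2,\zeta_n\rangle)$.

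Since every active $\lambda_l$ is positive, $\zeta_n-a_n\nu_1-b_n\nu_2$ has inner product $O(\Delta_n)$ with every active $g_l$. Thus

$$\boldsymbol\varepsilon_n:=\mathbf r_n-W^{-1}\mathbf m_n=O(\Delta_n),$$

with a constant depending only on the problem and $u$.

By (9), $\mathbf m_{n+1}=\mathbf m_n+\boldsymbol\lambda-\gamma\mathbf r_n+o(1)$. So $\mathbf k_n=W^{-1}\mathbf m_n-\boldsymbol\lambda/\gamma$ satisfies

$$\mathbf k_{n+1}=\mathbf k_n-\gamma W^{-1}(\mathbf k_n+\boldsymbol\varepsilon_n)+o(1).$$

Let $\rho_0$ be the smaller of 1 and the least eigenvalue of $W$. In an orthonormal eigenbasis of $W$, each coordinate obeys

$$|k_{n+1}|\le(1-\beta)|k_n|+\beta|\varepsilon_n|+o(1)$$

for some $\beta\in(0,1]$. Averaging gives $[|k|]_n\le[|\varepsilon|]_n+o(1)$.

As $\mathbf r_n-\boldsymbol\lambda/\gamma=\mathbf k_n+\boldsymbol\varepsilon_n$, we conclude that $\limsup[\|\gamma\mathbf r-\boldsymbol\lambda\|]_n=O(\gamma)=O(\rho)$. Comparing with (13) proves the theorem. □

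## 5. Applications

### 5.1. Theoretical applications

The multiple-set split feasibility problem is the case in which every $S_l$ is a metric projection.

**Corollary 1.** Run Algorithm 2 on this problem under (A2), (C1) and (C2). Suppose that the problem is polyhedral, or that a multiplier exists and $\theta_n\to0$. Then every limit frequency $f$ admits a multiplier $\xi$ with

$$|\xi|\le\frac{2\Lambda}{2-\rho},\qquad D(\xi,f)\le\frac{4}{(2-\rho)^2}-1.$$

If (A4) holds, in particular for half-spaces, then $D(\xi,f)\le\rho/(2-\rho)$.

**Proof.** Apply Theorem 2 with $\delta=2$ and $\tau=\kappa=1$, and use $|\xi|\ge\Lambda$ and $D\ge0$. □

When $T_j=I$, Algorithm 2 is Algorithm 1 with $\rho_n=\rho$, so this proves (2).

Theorem 2 also applies to split inclusions. Let $S_l=(I+\lambda\mathcal M_l)^{-1}$, with $\lambda>0$ and $\mathcal M_l$ maximal monotone. Suppose that $\operatorname{dist}(y,\mathcal M_l^{-1}0)\le K\operatorname{dist}(0,\mathcal M_ly)$ near $B_lp$. Then $\delta=2$, and applying this bound at $y=S_lB_lx$ gives (A3) with $\tau=1+K/\lambda$.

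The next result says that rarely selected constraints can be deleted at little cost.

**Corollary 2.** Under the assumptions of Theorem 2, delete a set $\mathcal W$ of constraints. Let $p'$ be the point nearest to $u$ that satisfies the remaining ones. For every limit frequency $f$,

$$\|p'-p\|\le c\,\Lambda\,\max_l\|B_l\|\,\Big(\sum_{l\in\mathcal W}f_l\Big)^{1/2}.$$

**Proof.** Take $\xi$ from (10) and put $e=\sum_{l\in\mathcal W}B_l^*\xi_l$. The vector $v-e$ is normal at $p$ to the enlarged solution set, so $p$ is the projection of $u-e$ onto that set. Hence $\|p'-p\|\le\|e\|$. Now apply the Cauchy–Schwarz inequality and (10). □

### 5.2. Real world application

In radiotherapy planning [16], one seeks nonnegative beam intensities whose doses lie between given bounds. With one inequality per constraint and an infeasible reference plan $u$, a consistent model of this kind is covered by Corollary 1. For small $\rho$, one counter per dose bound then estimates its relative shadow price. With $\alpha_n=1/(n+1)$, Theorem 1 gives accuracy $\varepsilon$ after $O(1/\varepsilon)$ iterations, with a constant depending on the problem and the run.

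## 6. Numerical examples

The three examples are solved exactly. In each, $\alpha_n=1/(n+1)$, $\theta_n=0$, $\rho_n=\rho\in(0,2)$ and $p=0$, so $\zeta_n=nx_n$.

In the first two, $M=R=1$, $T_1=A_1=I$, and $U_i$ projects onto $\{x:\langle g_i,x\rangle\le0\}$ with $\|g_i\|=1$. The two algorithms then coincide and read

$$\zeta_{n+1}=\zeta_n+u-\rho\langle g_{i_n},\zeta_n\rangle_+\,g_{i_n}. \tag{14}$$

**Problem 1** (the constant $2/(2-\rho)$ in (10) and (11) is optimal). Fix $1<c'<2/(2-\rho)$. In $\mathbb R^3$ take

$$g_{1,2}=\big(\varepsilon,\pm\sqrt{1-\varepsilon^2},0\big),\qquad g_{3,4}=\big(c'\varepsilon,0,\pm\sqrt{1-c'^2\varepsilon^2}\big),\qquad u=(\varepsilon,0,0).$$

Put $h=1/\rho-(1-\varepsilon^2)/2$ and $\zeta^\pm=(h/\varepsilon,\pm\frac12\sqrt{1-\varepsilon^2},0)$. At $\zeta^+$ the four inner products are

$$1/\rho,\qquad1/\rho-1+\varepsilon^2,\qquad c'h,\qquad c'h.$$

For small $\varepsilon$ the first is strictly the largest, and (14) sends $\zeta^+$ to $\zeta^-$. By symmetry, the run from $x_1=\zeta^+$ has $f=(\frac12,\frac12,0,0)$.

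The only multiplier with finite discrepancy is $(g_1/2,g_2/2,0,0)$, of size 1. But $u=(g_3+g_4)/(2c')$, so $\Lambda\le1/c'$. Thus (10) and (11) fail for every constant smaller than $c'$.

**Problem 2** (inequality (2) is optimal up to a factor 2). Fix $q>1$ with $q+1/q<4/(2-\rho)$, and a 1-periodic Lipschitz function $\psi$ with values in $[1,q]$. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and read the indices $1,\dots,N$ cyclically. Put

$$\psi_i=\psi(i/N),\quad m_i=\frac{2-\rho}{2\rho}\psi_i^2,\quad\varepsilon=N^{-1/4},\quad u=\varepsilon e_0,\quad W_i=\psi_ie_i+\frac{m_i}{\varepsilon}e_0.$$

Define $\ell_i>0$ and unit vectors $g_i$ by $\ell_ig_i=u+W_i-W_{i+1}$. Uniformly in $i$, as $N\to\infty$,

$$\ell_ig_i=\psi_ie_i-\psi_{i+1}e_{i+1}+\varepsilon\big(1+O(N^{-1/2})\big)e_0,\qquad\ell_i=\sqrt2\,\psi_i+o(1).$$

A vanishing combination of the $\ell_ig_i$ must have equal coefficients, while $\sum_i\ell_ig_i=Nu\ne0$. So the $g_i$ are linearly independent, and the unique multiplier has $\pi_i=\ell_i/\sum_j\ell_j$.

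By independence, choose $y$ with $\langle g_i,y+W_i\rangle=\ell_i/\rho$ for all $i$. For $j\ne i$,

$$\begin{aligned}
\ell_j\Big(\frac{\ell_i}{\rho}-\langle g_j,y+W_i\rangle\Big)&=\frac{\ell_j(\ell_i-\ell_j)}{\rho}-\langle\ell_jg_j,W_i-W_j\rangle\\
&\ge\frac2\rho\psi_j(\psi_i-\psi_j)+\psi_j^2-(m_i-m_j)+o(1)\\
&=\frac{4\psi_i\psi_j-(2-\rho)(\psi_i^2+\psi_j^2)}{2\rho}+o(1).
\end{aligned}$$

By the choice of $q$, this is positive for all $j\neq i$ once $N$ is large. Hence $i$ is the unique selection at $y+W_i$, and (14) moves that point to $y+W_{i+1}$. The run from $x_1=y+W_1$ is therefore cyclic, and $f_i=1/N$. As $N\to\infty$,

$$D\to\frac{\int_0^1\psi^2}{\big(\int_0^1\psi\big)^2}-1,\qquad\sum_i|f_i-\pi_i|\to\int_0^1\bigg|1-\frac{\psi}{\int_0^1\psi}\bigg|.$$

Let $\psi$ approach the function equal to $q$ on an interval of length $1/(1+q)$ and to 1 elsewhere. The two limits approach $(q-1)^2/(4q)$ and $(q-1)/(q+1)$. Letting $q+1/q\uparrow4/(2-\rho)$ gives

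$$\frac{\rho}{2(2-\rho)}\qquad\text{and}\qquad\sqrt{\frac{\rho}{4-\rho}}.$$

The first value is half the bound in (2). The second shows that the constants in Theorem 3 cannot be chosen independently of the problem.

**Problem 3** (the factor $\kappa$ cannot be omitted). Take $H_1=H_2=\mathbb R^2$, $N=R=1$, $U_1=I$ and $A_1=\operatorname{diag}(1,\sqrt\kappa)$ with $\kappa>1$. Let $T_j$ project onto $\{y:y^{(j)}\le0\}$ for $j=1,2$. Choose $u$ and $x_1$ with $A_1u=(1,1)$ and $A_1x_1=(2/\rho,2/\rho-1)$.

In Algorithm 1 the two coordinates of $A_1\zeta_n$ are exchanged at each step. So $f=(\frac12,\frac12)$ on $\mathcal J$, and $\gamma_n$ alternates between $\rho$ and $\rho/\kappa$. The multiplier has norms $(1,1/\kappa)$. Thus $D=(\kappa-1)^2/(\kappa+1)^2$, however small $\rho$ is.

## 7. Conclusions

Under the assumptions of Theorem 2, the list of selected indices approximates a Lagrange multiplier whose size is within an explicit factor of the minimum. For linear inequalities and Algorithm 2, the discrepancy is at most $\rho/(2-\rho)$, whatever the constraints and linear operators. For polyhedral problems the error is $O(\alpha_n)$, and this order cannot be improved.

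We have not proved that the frequencies converge, so the frequency statements concern their cluster points. The best constant in (2) lies between $\rho/(2(2-\rho))$ and $\rho/(2-\rho)$, and we have not determined it.

## References

[1] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[2] A.G. Gebrie, D.S. Bedane, A simple computational algorithm with inertial extrapolation for generalized split common fixed point problems, Heliyon 7 (2021) e08373.

[3] W. Takahashi, The split common fixed point problem and the shrinking projection method in Banach spaces, J. Convex Anal. 24 (2017) 1015–1028.

[4] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012) 085004.

[5] T. Larsson, M. Patriksson, A.-B. Strömberg, Ergodic, primal convergence in dual subgradient schemes for convex programming, Math. Program. 86 (1999) 283–312.

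[6] Yu. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. 120 (2009) 221–259.

[7] M. Welling, Herding dynamical weights to learn, in: Proc. 26th International Conference on Machine Learning, 2009.

[8] A.R. Barron, A. Cohen, W. Dahmen, R.A. DeVore, Approximation and learning by greedy algorithms, Ann. Stat. 36 (2008) 64–94.

[9] M. Telgarsky, Margins, shrinkage, and boosting, in: Proc. 30th International Conference on Machine Learning, 2013.

[10] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[11] H.-K. Xu, Iterative algorithms for nonlinear operators, J. Lond. Math. Soc. 66 (2002) 240–256.

[12] H.D. Block, S.A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, Proc. Am. Math. Soc. 26 (1970) 229–235.

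[13] E. Amaldi, R. Hauser, Boundedness theorems for the relaxation method, Math. Oper. Res. 30 (2005) 939–955.

[14] J. Yang, H. Liu, Strong convergence result for solving monotone variational inequalities in Hilbert space, Numer. Algorithms 80 (2019) 741–752.

[15] E. Ghadimi, H.R. Feyzmahdavian, M. Johansson, Global convergence of the heavy-ball method for convex optimization, in: Proc. European Control Conference, 2015.

[16] Y. Censor, T. Bortfeld, B. Martin, A. Trofimov, A unified approach for inversion problems in intensity-modulated radiation therapy, Phys. Med. Biol. 51 (2006) 2353–2365.
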